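# Optimal (Euclidean) Volume Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk and Wagner showed that the distances among $n$ Euclidean points can be stored with fewer bits than dimension reduction uses. We ask whether the same holds for areas and volumes. The goal is a sketch that reports the volume of every simplex on at most $k+1$ of the points up to a factor of $1+\epsilon$, however thin the simplex is. Let $\Phi$ bound the ratio of the diameter to the smallest nonzero height of such a simplex. Volume-preserving dimension reduction gives $O(k^2\epsilon^{-2}\log n\cdot\log(n\Phi))$ bits per point. We show that
$$O(k^2\epsilon^{-2}\log n+k\log\log\Phi)$$
bits per point suffice, and that this is tight in all four parameters when $k$ and $1/\epsilon$ are at most a small power of $n$. In particular, for polynomial $\Phi$, storing all triangle areas costs no more than storing all distances, up to a constant factor.

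We also give tight bounds for storing the distances from the points to the affine hulls of all sets of at most $k$ points, in every $\ell_p$ norm with $1\le p\le2$.

## 1 Introduction

The Johnson–Lindenstrauss theorem [JL84] preserves the distances among $n$ Euclidean points up to a factor of $1+\epsilon$ using $O(\epsilon^{-2}\log n)$ coordinates. If the distances lie in $[1,\Phi]$, each coordinate can be written with $O(\log(n\Phi))$ bits. Indyk and Wagner [IW17] discovered that the product of these two quantities is not the right storage cost. They later determined the cost to be $\Theta(\epsilon^{-2}\log n+\log\log\Phi)$ bits per point [IW22].

A random projection, however, retains more than distances. Magen [Mag02] showed that it also preserves angles, volumes of simplices, and distances from points to affine hulls, all with small relative error. A distance sketch gives no such guarantee. It need not distinguish the side lengths $(1,1,2)$ from $(1,1,2-\epsilon)$, although the first triangle has area $0$ and the second has area about $\sqrt\epsilon$.

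This suggests that the extra bits of a discretized projection might be the price of the extra geometry. Three distant points can be collinear up to a tiny error, and then a tiny change to any of them spoils the area. Moreover, every point can belong to many such triples. Is compression beyond dimension reduction special to distances?

**Our results.** We show that it is not. The volumes of all simplices with at most $k+1$ vertices can be stored with distortion $1+\epsilon$ using
$$\Theta(k^2\epsilon^{-2}\log n+k\log\log\Phi)$$
bits per point. Here $\Phi$ is the ratio of the diameter to the smallest nonzero height, and degenerate simplices are identified exactly. For constant $k,\epsilon$ and polynomial $\Phi$, this improves $O(\log^2n)$ to $\Theta(\log n)$.

For distances to affine hulls of at most $k$ points, the optimal number of bits per point is
$$\Theta\big(k\epsilon^{-2}\log n+k\min\{\log\Phi,\ k\log n+\log\log\Phi\}\big).$$
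This holds in $\ell_p$ for all $1\le p\le2$. In the Euclidean case, $k=2$ gives the sine of every angle with relative error $O(\epsilon)$. The case $k=1$ is the size bound of [IW22], for which we obtain a new proof.

The Euclidean sketches can be built in time $n^{O(k)}\cdot\mathrm{poly}(D)$, where $D$ is the input dimension, and queried in polynomial time, as long as $\Phi$ is polynomial. For very large $\Phi$ and $k\ge2$, our sketches of optimal size are decoded by exhaustive search.

**Related Work.** Magen [Mag02] preserves distances to affine hulls in dimension $O(k\epsilon^{-2}\log n)$. Magen and Zouzias [MZ08] preserve $j$-dimensional volumes, $j\le k$, up to $(1+\epsilon)^j$ in dimension $O(k/\epsilon+\epsilon^{-2}\log n)$. Applied with $\epsilon/k$, this gives distortion $1+O(\epsilon)$ in dimension $O(k^2\epsilon^{-2}\log n)$. Discretizing either embedding costs a factor of $\log(n\Phi)$. One can instead count sign patterns of polynomials in the projected coordinates, as Goodman and Pollack did for order types [GP86]. This replaces the factor by $k\log n+\log\log\Phi$, and still spends $\log^2n$ bits per point. We are not aware of earlier work on the optimal number of bits.

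Alon and Klartag [AK17] found the optimal sketch size for inner products with additive error, which does not control thin simplices. Andoni et al. [ACK+16] showed that approximating a general positive semidefinite form on all vectors takes $\Omega(n^2)$ bits. For $\ell_1$ distances, [IW17] use an embedding into squared Euclidean space. That embedding is nonlinear and does not preserve affine hulls.

**Our techniques.** The sketch of [IW17] is built on single-linkage clustering, and stores each point by its displacement from a nearby point stored earlier. A natural extension would store each point relative to a nearby affine hull of earlier points. The difficulty is that near-dependencies can form cycles. The last point in the order may lie close to several hulls, whose rounding errors must then agree.

We therefore do not order the points. Consider all linear combinations of at most $k+1$ points whose coefficients sum to zero and whose value has norm $O(1)$. A thin simplex gives a combination with very large coefficients. We pick $2(n-1)$ coefficient vectors that locally maximize a determinant, and call them a *frame*. For $k=1$, the $n-1$ coefficient vectors of maximum determinant form a minimum spanning tree, so the frame generalizes the tree behind single-linkage clustering.

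The frame is a volumetric spanner in the sense of Hazan and Karnin [HK16], and we find it by the local search of Bhaskara, Mahabadi and Vakilian [BMV23]. The main idea is to apply this notion to the sparse coefficient vectors, normalized by the geometry of the input. Every sparse combination of norm $r$ then has an expansion in the frame whose coefficients have $\ell_2$-norm at most $r$. Independent rounding errors of constant size in the frame therefore add up to $O(r)$, at all scales $r$ simultaneously.

It remains to project the values of the frame combinations and round them to integers. We use randomized rounding as in [AK17], with two independent copies as in [IW22]. The only high-precision data left are the $O(kn)$ coefficients of the frame, whose number does not depend on the projection dimension. Counting sign patterns in these variables gives the $\log\log\Phi$ term.

## 2 Preliminaries and Formal Statements

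Let $X=\{1,\dots,n\}$ and $1\le k<n$. A *configuration* is a sequence $x_1,\dots,x_n\in\ell_p^D$, where $D$ is arbitrary and repetitions are allowed. We write $\|\cdot\|$ for the norm of this space. For $S\subset X$ with $1\le|S|\le k$ and $i\notin S$, the *height* $h(i,S)$ is the distance from $x_i$ to the affine hull of $\{x_s:s\in S\}$.

Let $\mathcal P_p(n,k,\Phi)$ be the family of configurations whose heights all lie in $\{0\}\cup[1,\Phi]$. Distances are heights, so the diameter is at most $\Phi$. For example, any Euclidean configuration in $\{-\Delta,\dots,\Delta\}^D$ belongs to this family after scaling, with $\Phi=(2\Delta\sqrt D)^k$, because its nonzero squared heights are ratios of integer Gram determinants.

For $p=2$ and $1\le|S|\le k+1$, let $\mathrm{vol}(S)$ be the $(|S|-1)$-dimensional volume of the simplex on $S$, where singletons have volume $1$. Then
$$\mathrm{vol}(S\cup\{i\})=\mathrm{vol}(S)\cdot h(i,S)/|S|.\tag{1}$$

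Following [IW17], a sketching scheme consists of two algorithms. The *summary* algorithm, which may be randomized, maps a configuration to a string of $b$ bits. The deterministic *estimation* algorithm receives this string and the labels that specify a query. The scheme has distortion $1+\epsilon$ if every query with true answer $v$ receives an estimate in $[v,(1+\epsilon)v]$. Let $b^{\mathrm{vol}}_{1+\epsilon}$ and $b^{\mathrm{ht}}_{1+\epsilon}$ denote the smallest possible $b$ for volume queries and height queries. Throughout, $1/n\le\epsilon\le1$ and $\Phi\ge4$.

**Theorem 2.1 (volumes).**
$$b^{\mathrm{vol}}_{1+\epsilon}(\mathcal P_2(n,k,\Phi))=O(k^2\epsilon^{-2}n\log n+kn\log\log\Phi).$$

**Theorem 2.2 (heights).** *For every $1\le p\le2$,*
$$b^{\mathrm{ht}}_{1+\epsilon}(\mathcal P_p(n,k,\Phi))=O\big(k\epsilon^{-2}n\log n+kn\min\{\log\Phi,\ k\log n+\log\log\Phi\}\big).$$

**Theorem 2.3 (lower bounds).** *Fix $\gamma>0$. Suppose that $k^3/\epsilon^2\le n^{1-\gamma}$, $\epsilon\le1/60$, $\Phi\ge20k$, and $n$ is sufficiently large in terms of $\gamma$. Then Theorems 2.1 and 2.2 are tight up to factors that depend only on $\gamma$.*

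Sections 3 and 4 prove the Euclidean upper bounds, and Section 5 discusses running times. Section 6 proves Theorem 2.3. The upper bound for $p<2$ is in Appendix A.

**Notation.** For $a\in\mathbb R^n$ put $x(a)=\sum_ia_ix_i$. Let $W=\{a:\sum_ia_i=0\}$, let $W_S$ be the subspace of $W$ supported on $S$, and let $Q=\bigcup_{|S|\le k+1}W_S$. Then
$$h(i,S)=\min\{\|x(a)\|:a\in W_{S\cup\{i\}},\ a_i=1\}.\tag{2}$$

We use the following form of Warren's theorem [War68]; see [Mat02, Theorem 6.2.1].

**Fact 2.4.** *For $s\ge v\ge2$, any $s$ real polynomials of degree at most $\Delta$ in $v$ variables attain at most $(50\Delta s/v)^v$ sign vectors in $\{-,0,+\}^s$.*

## 3 Summary Algorithm

It suffices to obtain estimates within a factor of $1\pm O(\epsilon)$, for $\epsilon$ below a small absolute constant and $\epsilon=\Omega(1/n)$. Rescaling $\epsilon$ and the estimates then gives distortion $1+\epsilon$. We may assume that $\Phi$ and $1/\epsilon$ are integers. Sections 3.1–3.3 apply to every $1\le p\le2$.

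### 3.1 Padding

We first remove degeneracies by giving each point a private coordinate. The *$\delta$-padding* of the configuration is $y_i=(x_i,\delta e_i)\in\ell_p^{D+n}$. Writing $y(a)=\sum_ia_iy_i$, we have
$$\max\{\|x(a)\|,\ \delta\|a\|_2\}\le\|y(a)\|\le\|x(a)\|+\delta\|a\|_1.\tag{3}$$
Denote the padded heights and volumes by $h_y$ and $\mathrm{vol}_y$. Set $\delta=\epsilon/(3k^2\Phi)$.

**Lemma 3.1.** *Every height satisfies $h\le h_y\le h+\epsilon/k$ and $\delta\le h_y\le2\Phi$.*

*Proof.* The lower bounds follow from (2) and (3). For the upper bounds, choose an affinely independent $S_0\subset S$ with the same affine hull as $S$. Take a minimizer $a$ in (2) supported on $S_0\cup\{i\}$.

Every $b\in W_{S_0}$ satisfies $\|b\|_\infty\le\|x(b)\|$, by (2) and because the heights within $S_0$ are at least $1$. Apply this to $b=a-e_i+e_s$ for some $s\in S_0$. Since $\|x(b)\|\le2\Phi$, we get $\|a\|_1\le2k\Phi+2\le3k\Phi$. Now use (3). ∎

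Zero heights thus become at most $\epsilon$, while nonzero heights remain at least $1$ and grow by a factor of at most $1+\epsilon/k$. By (1), nonzero volumes grow by a factor of at most $e^\epsilon$.

### 3.2 Building the Frame

Let $m=2(n-1)$. A *frame* is a sequence $a_1,\dots,a_m\in Q$ that spans $W$. For $a\in W$, let $\bar a\in\mathbb R^{n-1}$ be $a$ without its last entry. Define
$$M=\sum_{t=1}^m\bar a_t\bar a_t^{\mathsf T},\qquad c(a)=\big(\bar a_t^{\mathsf T}M^{-1}\bar a\big)_{t=1}^m\in\mathbb R^m.$$
The map $c$ is linear, and
$$a=\sum_tc(a)_t\,a_t,\qquad\|c(a)\|_2^2=\bar a^{\mathsf T}M^{-1}\bar a.\tag{4}$$

**Lemma 3.2.** *Let $\rho=1/(k\Phi)$. There is a frame such that*

1. *every $a_t$ has entries in $\rho\mathbb Z$ and satisfies $\|y(a_t)\|\le4$;*
2. *every $a\in Q$ satisfies $\|c(a)\|_2\le\|y(a)\|$.*

*Proof.* Start with two copies of each vector $\rho(e_i-e_n)$, $i<n$. This frame satisfies the first property and has $\det M=(2\rho^2)^{n-1}$. We show that if the second property fails, then $\det M$ can be doubled while keeping the first.

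Suppose $a\in W_S$ violates the second property, where $|S|\le k+1$. Scale it so that $\|y(a)\|=2<\|c(a)\|_2$. Fix $s_0\in S$ and expand $a$ in the basis $\{e_s-e_{s_0}\}$ of $W_S$. Rounding each coefficient up or down to a multiple of $\rho$ gives at most $2^k$ vectors $b\in W_S$, whose convex hull contains $a$. Each satisfies
$$\|y(b)\|\le2+k\rho\cdot2\Phi=4.$$
By convexity, one of them has $\|c(b)\|_2>2$.

By (4), $\sum_t\|c(a_t)\|_2^2=\mathrm{tr}(M^{-1}M)=m/2$. Hence some $t$ has $\|c(a_t)\|_2^2\le1/2$. Replace $a_t$ by $b$. By the matrix determinant lemma, this multiplies $\det M$ by
$$\big(1-\|c(a_t)\|_2^2\big)\big(1+\|c(b)\|_2^2\big)+\big(\bar a_t^{\mathsf T}M^{-1}\bar b\big)^2>2.$$
In particular, the new sequence is a frame.

The first property and (3) give $\|a_t\|_2\le4/\delta$. Therefore $\det M\le(\mathrm{tr}M/(n-1))^{n-1}\le(32/\delta^2)^{n-1}$ throughout, and the process stops after $O(n\log(n\Phi))$ replacements. ∎

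Fix such a frame. We call $u_t=y(a_t)$ the *displacements*, and let $U$ be the matrix with columns $u_1,\dots,u_m$. By (4),
$$Uc(a)=y(a)\quad\text{for all }a\in W.\tag{5}$$

### 3.3 Storing the Frame

For each $t$, fix a set $S_t$ of exactly $k+1$ labels containing the support of $a_t$. Given these sets, a frame is described by $mk$ real variables. A *test* compares a rational function of these variables with a rational constant, and has outcome $<$, $=$ or $>$. The function must have rational coefficients and degree $O(nk)$, and its denominator must be nonzero on every frame.

**Lemma 3.3.** *Consider a list of $s$ tests, determined by the sets $S_t$ and by other data stored in the sketch. The sets $S_t$ and the outcomes of all the tests can be stored using $O(nk\min\{\log(n\Phi),\log(ns)\})$ bits.*

*Proof.* The sets take $O(nk\log n)$ bits. For the first bound, store the frame explicitly. Each variable is a multiple of $\rho$ of magnitude at most $4/\delta$, and takes $O(\log(n\Phi))$ bits.

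For the second bound, note that comparing $P/R$ with $\theta$ amounts to finding the sign of the polynomial $(P-\theta R)R$. Apply Fact 2.4, repeating a test if $s<mk$. As the frame varies, at most $(ns)^{O(nk)}$ outcome vectors occur. Store the lexicographic rank of the actual one. The estimation algorithm recovers it by listing the possible outcome vectors, which it can do because the theory of the reals is decidable. ∎

### 3.4 Rounding the Displacements

From here through Section 5, $p=2$. Let $0<\eta\le1/2$ be a parameter, and let $d=\lceil C\eta^{-2}k\log n\rceil$ for a large constant $C$.

Draw independent standard Gaussian vectors $g_1,\dots,g_d\in\mathbb R^{D+n}$. Round each $\langle g_\ell,u_t\rangle$ independently to one of its two neighboring integers, so that its expectation is unchanged. This gives a matrix $Z\in\mathbb Z^{d\times m}$. Repeat the rounding independently, with the same Gaussians, to obtain $Z'$. Define a symmetric bilinear form on $W$ by
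$$H(a,b)=\frac{\langle Zc(a),Z'c(b)\rangle+\langle Zc(b),Z'c(a)\rangle}{2d}.$$

**Lemma 3.4.** *Let $|S|\le k+1$, and let $b_1,\dots,b_j\in W_S$ be such that $y(b_1),\dots,y(b_j)$ are orthonormal. For $0<\tau\le j$,*
$$\Pr\Big[\Big|\sum_{r=1}^jH(b_r,b_r)-j\Big|>\tau\Big]\le2e^{-d\tau^2/(12j)}.$$

*Proof.* Let $V$ be the matrix with columns $c(b_1),\dots,c(b_j)$. By Lemma 3.2, $\|V\theta\|_2\le\|\theta\|_2$ for all $\theta\in\mathbb R^j$. By (5), $UV$ has orthonormal columns.

The sum $\sum_rH(b_r,b_r)$ is an average of $d$ independent copies of $R=\langle V^{\mathsf T}z,V^{\mathsf T}z'\rangle$, where $z,z'$ are the two roundings of $U^{\mathsf T}g$. Write
$$V^{\mathsf T}z=\omega+\xi,\qquad V^{\mathsf T}z'=\omega+\xi',$$
where $\omega=(UV)^{\mathsf T}g$ is a standard Gaussian vector in $\mathbb R^j$.

Condition on $g$. The rounding errors are independent and centered, and each lies in an interval of length $1$. Hoeffding's lemma gives
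$$\mathbb E\big[e^{\langle\theta,\xi\rangle}\mid g\big]\le e^{\|V\theta\|_2^2/8}\le e^{\|\theta\|_2^2/8}=\mathbb E\,e^{\langle\theta,\zeta/2\rangle},$$
where $\zeta$ is a fresh standard Gaussian vector. The same holds for $\xi'$. Since $R$ is affine in each of $\xi,\xi'$, we may replace them one at a time and obtain
$$\mathbb E\,e^{\lambda R}\le\mathbb E\,e^{\lambda\langle\omega+\zeta/2,\ \omega+\zeta'/2\rangle}.$$

The inner product on the right is a sum of $j$ independent terms. Each is distributed as $\frac98\alpha^2-\frac18\beta^2$ for independent standard normal $\alpha,\beta$. Using $-\ln(1-u)\le u+u^2$ for $|u|\le1/2$, we get for $|\lambda|\le1/6$,
$$\mathbb E\,e^{\lambda R}\le\big((1-9\lambda/4)(1+\lambda/4)\big)^{-j/2}\le e^{j(\lambda+3\lambda^2)}.$$
The Chernoff bound with $\lambda=\pm\tau/(6j)$ finishes the proof. ∎

For each $S$ with $2\le|S|\le k+1$, choose a basis of $W_S$ whose image under $y$ is orthonormal. Let $I+E_S$ be the matrix of $H$ in this basis.

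**Corollary 3.5.** *With probability at least $3/4$, every such $S$ satisfies*
$$\|E_S\|_{\mathrm{op}}\le\eta\qquad\text{and}\qquad|\mathrm{tr}\,E_S|\le\eta\sqrt k.\tag{6}$$

*Proof.* The unit sphere of $\mathbb R^{|S|-1}$ has a $1/4$-net of size at most $9^k$, and $\|E_S\|_{\mathrm{op}}$ is at most twice the maximum of $|\theta^{\mathsf T}E_S\theta|$ over the net. Apply Lemma 3.4 to each net vector with $j=1$ and $\tau=\eta/2$. Apply it also to the whole basis, with $j=|S|-1$ and $\tau=\eta\sqrt j$. The total failure probability is at most $2n^{k+1}(9^k+1)e^{-d\eta^2/48}\le1/4$. ∎

### 3.5 The Sketch

For $S=\{s_0,\dots,s_j\}$, let
$$\Gamma(S)=\det\big[H(e_{s_r}-e_{s_0},\,e_{s_t}-e_{s_0})\big]_{r,t=1}^j,$$
with $\Gamma(S)=1$ for singletons. This does not depend on the order of $S$, since reordering is a change of basis of determinant $\pm1$.

We take $\eta=\epsilon$ for height queries and $\eta=\epsilon/\sqrt k$ for volume queries. The sketch contains:

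- matrices $Z,Z'$ that satisfy (6);
- the outcomes of comparing $\Gamma(S)$, for every $S$ with $2\le|S|\le k+1$, with every integer power of $1+\epsilon$ in $[(\delta^2/4)^k,(12\Phi^2)^k]$, stored by Lemma 3.3.

**Lemma 3.6.** *The sketch can be chosen to have size*
$$O\big(k\eta^{-2}n\log n+kn\min\{\log\Phi,\ k\log n+\log\log\Phi\}\big).$$

*Proof.* Encode each integer $z$ by a self-delimiting code of length $O(\log(2+|z|))$. Since $\|u_t\|\le4$, each entry of $Z,Z'$ has expected length $O(1)$. By Markov's inequality and Corollary 3.5, with probability at least $1/2$ the total length is $O(md)$ and (6) holds.

Fix such $Z,Z'$. By Cramer's rule, each entry of the matrix defining $\Gamma(S)$ is a polynomial of degree at most $4n$ in the frame variables, divided by $(\det M)^2$. Hence the comparisons are tests. There are $n^{O(k)}\log\Phi$ of them, and Lemma 3.3 gives the bound. ∎

With our choices of $\eta$, these are the sizes in Theorem 2.1 and in Theorem 2.2.

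## 4 Estimation Algorithm

Let $|S|=j+1\le k+1$. The Gram determinant of the vectors $y_{s_r}-y_{s_0}$ is $(j!\,\mathrm{vol}_y(S))^2$. A change of basis gives
$$\Gamma(S)=(j!\,\mathrm{vol}_y(S))^2\det(I+E_S).\tag{7}$$
By (1), the first factor is a product of $j$ squared heights, each in $[\delta^2,4\Phi^2]$. With (6), this gives $(\delta^2/2)^k\le\Gamma(S)\le(6\Phi^2)^k$. The stored comparisons therefore determine every $\Gamma(S)$ up to a factor of $1+\epsilon$.

**Heights.** Consider a query $(i,S)$. By (6), $H(a,a)=(1\pm\eta)\|y(a)\|^2$ on $W_{S\cup\{i\}}$, so $H$ is positive definite there. The Schur complement formula gives
$$\frac{\Gamma(S\cup\{i\})}{\Gamma(S)}=\min\{H(a,a):a\in W_{S\cup\{i\}},\ a_i=1\}=(1\pm\eta)\,h_y(i,S)^2.$$
We thus obtain $h_y(i,S)$ within a factor of $1\pm O(\epsilon)$. We return $0$ if this estimate is below $1/2$, and return the estimate otherwise. Lemma 3.1 shows that the answer is correct. This proves Theorem 2.2 for $p=2$.

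**Volumes.** Consider a query $S=\{s_0,\dots,s_j\}$. We first estimate the heights $h(s_r,\{s_0,\dots,s_{r-1}\})$, and return $0$ if one of them is zero. By (1), this happens exactly when $\mathrm{vol}(S)=0$.

Otherwise we return $\sqrt{\Gamma(S)}/j!$, using the stored approximation of $\Gamma(S)$. Apply the inequality $|\ln(1+u)-u|\le u^2$, valid for $|u|\le1/2$, to the eigenvalues of $E_S$. By (6),
$$|\ln\det(I+E_S)|\le|\mathrm{tr}\,E_S|+k\|E_S\|_{\mathrm{op}}^2\le\eta\sqrt k+k\eta^2\le2\epsilon.$$
By (7) and Lemma 3.1, the answer is $(1\pm O(\epsilon))\mathrm{vol}(S)$. This proves Theorem 2.1.

## 5 Running Times

The only step whose cost is exponential in $n$ for fixed $k$ is the enumeration in Lemma 3.3. Storing the frame explicitly avoids it. For the summary algorithm, we count real arithmetic, square roots, rounding and random sampling as unit operations.

**Theorem 5.1.** *Euclidean volumes can be sketched with $O(k^2\epsilon^{-2}n\log n+kn\log\Phi)$ bits, and Euclidean heights with $O(k\epsilon^{-2}n\log n+kn\log\Phi)$ bits, with expected summary time $n^{O(k)}\mathrm{poly}(D,\log\Phi)$ and estimation time $\mathrm{poly}(n,\log\Phi)$.*

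*Proof.* Lemma 3.2 performs $O(n\log(n\Phi))$ replacements. To find one, check for each $S$ whether the quadratic form $\|y(a)\|^2-\|c(a)\|_2^2$ is positive semidefinite on $W_S$. If it is not, Gaussian elimination produces a violating vector, and we try its at most $2^k$ roundings. Then sample $Z,Z'$ until both (6) and the length bound hold, which takes at most two trials in expectation.

The estimation algorithm computes $M^{-1}$ and the required values $\Gamma(S)$ by exact rational linear algebra on the stored data. ∎

These sizes match Theorems 2.1 and 2.2 whenever $\Phi\le n^{O(k)}$. This includes all integer inputs of polynomial range and dimension.

For $k=1$ there is an efficient scheme of optimal size for every $\Phi$. Each frame vector is a multiple of some $e_i-e_j$, and we round its magnitude up to a power of two. This increases $M$ in the positive semidefinite order, so Lemma 3.2 still gives $\|c(a)\|_2\le\|y(a)\|$, now with $\|u_t\|\le8$. Each frame vector then takes $O(\log n+\log\log\Phi)$ bits. For $k\ge2$, we do not know whether the $\log\log\Phi$ dependence can be achieved with polynomial estimation time.

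## 6 Lower Bounds

We prove Theorem 2.3 for $p=2$ under the weaker assumptions $\epsilon\le1/20$ and $\Phi\ge10k$. The case $p<2$ follows by Dvoretzky's theorem, which gives a linear map $T$ from any finite-dimensional Euclidean space into a finite-dimensional $\ell_p$ space with $\|x\|_2\le\|Tx\|_p\le(1+\epsilon)\|x\|_2$. Such a map turns a height sketch for $\mathcal P_p(n,k,\Phi)$ into one for $\mathcal P_2(n,k,\Phi/2)$ with distortion $1+3\epsilon$.

In each construction, unused labels are placed on an existing point, and the whole family is scaled by a common factor to bring its nonzero heights into $[1,\Phi]$. Distinct vectors denoted by $e$, $f$ or $w$ are orthonormal.

### 6.1 Dependence on the Distortion

We build on the sparse-vector construction of [IW17]. For $\sigma\in[B]^s$, define the unit vector $v_\sigma=s^{-1/2}\sum_{r=1}^se_{r,\sigma_r}$.

**Observation 6.1.** *Let a family of configurations be indexed by $[B]^L$. Suppose that any two words differing in at least $L/2$ positions have a query whose answers differ by a factor greater than $1+\epsilon$. Then sketching the family takes at least $L(\frac12\log_2B-1)$ bits.*

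Indeed, one sketch can serve at most $2^LB^{L/2}$ words.

**Lemma 6.2.** *Height queries require $\Omega(\gamma k\epsilon^{-2}n\log n)$ bits.*

*Proof.* Let $\nu=\lfloor n/2\rfloor$, $s=\lfloor k/(9\epsilon^2)\rfloor\ge2k$, and $B=\lfloor\nu/s\rfloor\ge n^\gamma$. Take the $sB$ *base points* $\sqrt k\,e_{r,b}$ and the $\nu$ *data points* $v_{\sigma(j)}+f_j$. The family is indexed by $(\sigma(1),\dots,\sigma(\nu))\in[B]^{\nu s}$.

We first bound the heights. Let $a\in Q$ have coefficients $\alpha$ on the base points and $\beta$ on the data points. The $f$-coordinates give $\|\beta\|_2\le\|x(a)\|$. The $e$-coordinates then give
$$\sqrt k\,\|\alpha\|_\infty\le\|x(a)\|+\|\beta\|_1/\sqrt s\le2\|x(a)\|.$$
By (2), all heights are at least $1/2$. The diameter is at most $2\sqrt k$, so the ratio is at most $\Phi$.

If two words differ in half their positions, then $\sigma(j)$ and $\sigma'(j)$ differ in at least $k$ positions for some $j$. Choose $k$ such positions $r$, and query the height of data point $j$ over the base points $\sqrt k\,e_{r,\sigma(j)_r}$. In both configurations the nearest point of the hull is the centroid. The squared height is $3-2\sqrt{k/s}\le3(1-2\epsilon)$ in the first and $3$ in the second. Observation 6.1 applies. ∎

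For volumes, we let small changes in many orthogonal directions multiply.

**Lemma 6.3.** *Volume queries require $\Omega(\gamma k^2\epsilon^{-2}n\log n)$ bits.*

*Proof.* For $k=1$ this is Lemma 6.2. Otherwise let
$$q=\lfloor k/2\rfloor,\quad\nu=\Big\lfloor\frac{n-1}{2q}\Big\rfloor,\quad s=\Big\lfloor\Big(\frac q{20\epsilon}\Big)^2\Big\rfloor,\quad B=\lfloor\nu/s\rfloor\ge n^\gamma.$$
Take the origin and $q$ groups of points in mutually orthogonal subspaces. Each group has its own vectors $w,e_{r,b},f_j$ and its own words $\sigma(j)$. It consists of the $sB$ base points $w+e_{r,b}$ and the $\nu$ data points $w+v_{\sigma(j)}+f_j$. The family is indexed by $[B]^{q\nu s}$, and $q\nu s=\Omega(nk^2/\epsilon^2)$.

For $a\in Q$, the argument above gives $\|\beta\|_2\le\|x(a)\|$ and $\|\alpha\|_\infty\le(1+\sqrt{k+1})\|x(a)\|$. The coefficient of the origin is minus the sum of the $q$ $w$-coordinates of $x(a)$, so its magnitude is at most $\sqrt q\,\|x(a)\|$. All heights are therefore at least $1/(1+\sqrt{k+1})$. The diameter is at most $\sqrt6$, so the ratio is at most $\Phi$.

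Two words that differ in half their positions differ in $q'\ge q/2$ groups. In each such group choose $j,r$ with $\sigma(j)_r\ne\sigma'(j)_r$, and select data point $j$ and the base point $w+e_{r,\sigma(j)_r}$. Query the simplex on the origin and the $2q'\le k$ selected points.

The Gram matrix of the selected points has $q'$ diagonal blocks of size two. Each block has determinant $6-(1+s^{-1/2})^2\le5-2/\sqrt s$ in the first configuration, and $5$ in the second. The ratio of the volumes is at least
$$\Big(1-\frac2{5\sqrt s}\Big)^{-q'/2}\ge e^{q/(10\sqrt s)}\ge e^{2\epsilon}.$$
Observation 6.1 applies. ∎

### 6.2 Dependence on the Spread

If $\Phi<n^4$, the remaining terms are dominated by the bounds just proved. Assume $\Phi\ge n^4$.

We construct points of norm at most $\sqrt k$ and pad them with $\delta=4\sqrt k/\Phi$. The padded heights lie in $[\delta,4\sqrt k]$, as required. If a height $h$ is attained in (2) by a vector with $\|a\|_1\le2k$, then (3) gives
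$$h\le h_y\le h+8k^{3/2}/\Phi\le h+\Phi^{-1/2}.\tag{8}$$
The condition $\|a\|_1\le2k$ holds whenever the query set contains the origin and all other coefficients have magnitude at most $1$.

Padded simplices are nondegenerate. By (1), a sketch of either kind therefore yields all padded heights with distortion $(1+\epsilon)^2\le2$.

**Lemma 6.4.** *Both kinds of queries require $\Omega(kn\log\log\Phi)$ bits.*

*Proof.* Let $L=\lfloor\frac16\log_2\Phi\rfloor$. Take $0,e_1,\dots,e_k$ and $n-k-1$ data points of the form $\sum_rt_re_r$, with arbitrary $t_r\in\{8^{-1},\dots,8^{-L}\}$. The height of a data point over $\{0\}\cup\{e_{r'}:r'\ne r\}$ is $t_r\ge\Phi^{-1/2}$. By (8), its estimate lies in $[t_r,4t_r]$ and determines $t_r$. The sketch therefore distinguishes $L^{k(n-k-1)}$ configurations. ∎

The last construction uses a flat through $k$ points to test many digits of a coordinate at once.

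**Lemma 6.5.** *For $k\ge2$, height queries require $\Omega(kn\min\{\log\Phi,k\log n\})$ bits.*

*Proof.* Let $q=\lfloor k/2\rfloor$, $J=\min\{q,\lfloor\log\Phi/\log n\rfloor\}$, and $B=\lfloor n^{1/4}\rfloor$. Note that $B^J\le\Phi^{1/4}$. Take $0,e_1,\dots,e_q$ and the points
$$f_l+bB^{-l}e_r\qquad(l\in[J],\ r\in[q],\ 0\le b<B).$$
Since $k^3\le n$, these are at most $n/2$ points. The remaining points are data points of the form $\sum_{l=1}^Jf_l+\sum_{r=1}^qt_re_r$, where each $t_r\in[0,1)$ is an arbitrary multiple of $B^{-J}$.

Fix a data point, an index $r$, and a guess $\tau=\sum_lb_lB^{-l}$ for $t_r$. Query the height over
$$\{0\}\cup\{e_{r'}:r'\ne r\}\cup\{f_l+b_lB^{-l}e_r:l\in[J]\},$$
which has $q+J\le k$ points.

If $t_r=\tau$, the unpadded height is zero, and by (8) the estimate is at most $2\Phi^{-1/2}$. If $t_r\ne\tau$, consider the vector $e_r-\sum_lb_lB^{-l}f_l$. It has norm at most $\sqrt2$, is orthogonal to the flat, and has inner product $t_r-\tau$ with the data point. The height is then at least $B^{-J}/\sqrt2>2\Phi^{-1/2}$.

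The sketch thus determines every $t_r$ of every data point, which takes at least $\frac n2qJ\log_2B$ bits. ∎

Lemmas 6.3 and 6.4 prove Theorem 2.3 for volumes. For heights, combine Lemmas 6.2, 6.4 and 6.5 with the inequality
$$\min\{\log\Phi,\ k\log n+\log\log\Phi\}\le\min\{\log\Phi,\ k\log n\}+\log\log\Phi.$$
When $k=1$, the bound of Lemma 6.5 already follows from Lemma 6.2.

## References

[ACK+16] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff and Q. Zhang, *On sketching quadratic forms*, ITCS 2016.

[AK17] N. Alon and B. Klartag, *Optimal compression of approximate inner products and dimension reduction*, FOCS 2017.

[BMV23] A. Bhaskara, S. Mahabadi and A. Vakilian, *Tight bounds for volumetric spanners and applications*, arXiv:2310.00175, 2023.

[GP86] J. E. Goodman and R. Pollack, *Upper bounds for configurations and polytopes in $\mathbb R^d$*, Discrete Comput. Geom. 1 (1986).

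[GS93] R. M. Gray and T. G. Stockham, *Dithered quantizers*, IEEE Trans. Inform. Theory 39 (1993).

[HK16] E. Hazan and Z. Karnin, *Volumetric spanners: an efficient exploration basis for learning*, J. Mach. Learn. Res. 17 (2016).

[Ind06] P. Indyk, *Stable distributions, pseudorandom generators, embeddings, and data stream computation*, J. ACM 53 (2006).

[IW17] P. Indyk and T. Wagner, *Near-optimal (Euclidean) metric compression*, SODA 2017; arXiv:1609.06295.

[IW22] P. Indyk and T. Wagner, *Optimal (Euclidean) metric compression*, SIAM J. Comput. 51 (2022); arXiv:2110.03152.

[JL84] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. 26 (1984).

[KNW10] D. M. Kane, J. Nelson and D. P. Woodruff, *On the exact space complexity of sketching and streaming small norms*, SODA 2010.

[Mag02] A. Magen, *Dimensionality reductions that preserve volumes and distance to affine spaces, and their algorithmic applications*, RANDOM 2002.

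[Mat02] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[MZ08] A. Magen and A. Zouzias, *Near optimal dimensionality reductions that preserve volumes*, RANDOM 2008.

[War68] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. 133 (1968).

## A Heights in $\ell_p$

We prove Theorem 2.2 for all $1\le p\le2$, keeping the padding and the frame of Section 3. We use stable projections [Ind06] and the cosine estimator of [KNW10]. The rounding is chosen so that its effect on the characteristic function is known exactly, an idea from the theory of dithered quantization (see [GS93]).

**Lemma A.1.** *Let $F\subset\mathbb R^m$ be a finite set, known to both algorithms, with $\|c\|_2\le2$ for all $c\in F$. Then $O(m\epsilon^{-2}\log(2|F|))$ bits suffice to recover $\exp(-\|Uc\|^p)$ with additive error $\epsilon$ for all $c\in F$.*

*Proof.* Consider the probability density $K(u)=\frac3{2\pi}(\sin u/u)^4$. Its characteristic function $\varphi$ is a multiple of the fourfold convolution of $\mathbf 1_{[-1,1]}$. Hence $\varphi$ is even, twice continuously differentiable, positive on $(-4,4)$ and zero elsewhere. In particular, $\varphi(\theta)\ge e^{-C\theta^2}$ for $|\theta|\le2$, with an absolute constant $C$.

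Since $2\pi-2>4$, Poisson summation gives, for every real $v$ and $|\theta|\le2$,
$$\sum_{j\in\mathbb Z}K(j-v)\,e^{\mathrm i\theta(j-v)}=\varphi(\theta).\tag{9}$$
Taking $\theta=0$ shows that we may round $v$ to the integer $j$ with probability $K(j-v)$.

Let $g$ have independent coordinates with characteristic function $e^{-|\theta|^p}$. Round the entries of $U^{\mathsf T}g$ independently in this way, obtaining $z\in\mathbb Z^m$. By (9), for $c\in F$,
$$\mathbb E\cos\langle c,z\rangle=e^{-\|Uc\|^p}\prod_{t=1}^m\varphi(c_t).$$
The product is known to the estimation algorithm and is at least $e^{-4C}$. By Hoeffding's inequality and a union bound, $O(\epsilon^{-2}\log(2|F|))$ independent copies of $z$ give all the required estimates with probability at least $3/4$.

Each $\langle g,u_t\rangle$ is $p$-stable with scale at most $4$, and the rounding error has bounded expected magnitude. Thus $\mathbb E\log(2+|z_t|)=O(1)$. Markov's inequality bounds the total length, as in Lemma 3.6. ∎

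It remains to specify a set $F$ of size $n^{O(k)}$ from which all heights can be recovered.

**Queries in frame coordinates.** Fix a query $(i,S)$, and abbreviate $h_y=h_y(i,S)$. The set
$$L=\{c(a):a\in W_{S\cup\{i\}},\ a_i=1\}\subset\mathbb R^m$$
is an affine subspace of dimension less than $k$. By (5) and Lemma 3.2,
$$h_y=\min_{c\in L}\|Uc\|,\qquad\|c\|_2\le\|Uc\|\quad\text{for }c\in L.\tag{10}$$

Let $w$ be the point of $L$ of smallest Euclidean norm, and let $\Pi$ be the orthogonal projector onto $L-w$. Explicitly, fix $s_0\in S$ and let $V$ have the linearly independent columns $c(e_s-e_{s_0})$, $s\in S\setminus\{s_0\}$. Then
$$\Pi=V(V^{\mathsf T}V)^{-1}V^{\mathsf T},\qquad w=(I-\Pi)\,c(e_i-e_{s_0}),$$
with $\Pi=0$ if $|S|=1$. The entries of $\Pi$ and $w$, as well as $\|w\|_2^2$, are therefore rational functions of degree $O(nk)$ in the frame variables.

**The sketch.** Put $\xi=\epsilon/m^2$. Call a power of two $\lambda\in[1/(8\Phi),1/\delta]$ *admissible* if $\lambda\|w\|_2\le1$. Let $\tilde\Pi$ and $\tilde w_\lambda$ be obtained from $\Pi$ and $\lambda w$ by rounding each entry toward zero to a multiple of $\xi$.

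A list of $n^{O(k)}\log\Phi$ tests determines, for every query, the matrix $\tilde\Pi$, the admissible values $\lambda$, and their vectors $\tilde w_\lambda$. We store the outcomes by Lemma 3.3.

For admissible $\lambda$, consider
$$A_\lambda=\{\lambda w+\Pi v:\|v\|_2\le1\},\qquad\tilde A_\lambda=\{\tilde w_\lambda+\tilde\Pi v:\|v\|_2\le1\}.$$
Their Euclidean Hausdorff distance is at most $\kappa=2m\xi$. Choose a maximal $3\kappa$-separated subset $F_\lambda\subset\tilde A_\lambda$, by a fixed rule depending only on $\tilde w_\lambda$ and $\tilde\Pi$.

The set $A_\lambda$ is a unit ball of dimension less than $k$. Moving the points of $F_\lambda$ to their nearest points in $A_\lambda$ leaves them $\kappa$-separated, so $|F_\lambda|\le(1+2/\kappa)^k$. The points of $F_\lambda$ have Euclidean norm at most $\sqrt2+\kappa\le2$, and the Hausdorff distance from $F_\lambda$ to $A_\lambda$ is at most $4\kappa$.

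If $\lambda\|w\|_2<\xi$, then $\tilde w_\lambda=0$. Each query therefore has only $O(\log(1/\xi))$ distinct sets $F_\lambda$, regardless of $\Phi$. The union $F$ of these sets over all queries has size $n^{O(k)}$, and we apply Lemma A.1 to it. The total size is as stated in Theorem 2.2.

**Estimation.** For admissible $\lambda$, let $\psi_\lambda$ be the largest estimate of $\exp(-\|Uc\|^p)$ over $c\in F_\lambda$. The function $r\mapsto e^{-r^p}$ is $2$-Lipschitz on $[0,\infty)$, and $\|U(c-c')\|\le4\sqrt m\,\|c-c'\|_2$. Hence
$$\psi_\lambda=\max_{c\in A_\lambda}e^{-\|Uc\|^p}\pm O(\epsilon).$$
The set $A_\lambda$ is contained in $\lambda L$, and contains every point of $\lambda L$ of Euclidean norm at most $1$. By (10), the maximum is at most $e^{-(\lambda h_y)^p}$, with equality when $\lambda h_y\le1$.

Choose an admissible $\lambda$ with $\psi_\lambda\in[0.5,0.95]$. One exists: the power of two with $1/4<\lambda h_y\le1/2$ is admissible by (10) and Lemma 3.1, and has $e^{-(\lambda h_y)^p}\in[0.6,0.94]$.

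For any such choice, $\psi_\lambda\ge0.5$ forces $\lambda h_y\le1$. Thus $\psi_\lambda=e^{-(\lambda h_y)^p}\pm O(\epsilon)$, and
$$\lambda^{-1}\big(\ln(1/\psi_\lambda)\big)^{1/p}=(1\pm O(\epsilon))\,h_y.$$
We return $0$ if this value is below $1/2$, and return the value otherwise. By Lemma 3.1, this completes the proof of Theorem 2.2. ∎
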